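# Optimal Bit Rates for Quantized Linear Prediction Can Encode Diophantine Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed sensors quantize their features so that a fusion center can evaluate a linear predictor to accuracy $\delta$. For independent features this takes about $\rho\log(1/\delta)$ bits, where $\rho$ is the number of relevant sensors. We study the optimal slope $\rho$ when the features are integer mixtures of common Gaussian sources, so that their covariance may be singular. For every integer polynomial $Q$, we construct such a problem and determine its slope exactly. It is an integer plus two thirds of the probability that $Q$ vanishes at a point with independent geometric coordinates. Memoryless scalar quantizers attain this slope, and no fixed-rate code without feedback does better at any block length. Consequently the slope can be transcendental, and for some fixed number of sensors no algorithm decides whether it equals a given integer. Both conclusions extend to linear discriminant analysis with singular covariance and scalar quantizers.

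## 1. Introduction

In this work, we ask how many bits a sensor network must send to support a linear prediction. Du et al. (2016) studied this question for brain-computer interfaces, where transmission is expensive and an electrode has almost no memory. For $m$ conditionally independent Gaussian features, they allocate bits by relevance and obtain excess classification error $O(\epsilon)$ from $O(m\log(1/\epsilon))$ bits. They note that finding optimal strategies is hard, and so they work with the simpler goal of estimating the decision variable $\mathbf w^\top\mathbf X$.

Dense sensor arrays are redundant, because many sensors record mixtures of the same sources. The decision variable can then be assembled from the features in many ways, and a good strategy should exploit this freedom. One would like a rule that takes the covariance and the weights and returns the optimal number of bits, at least to first order in $\log(1/\delta)$. For a fixed nonsingular covariance the first-order rule is trivial: count the nonzero weights. Redundancy appears at first order when the covariance is singular, or when the sensor noise lies below the target accuracy.

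We show that in this regime the optimal number of bits can count solutions of Diophantine equations. Theorem 2 in Sec. 3 gives, for each polynomial $Q\in\mathbb Z[a_1,\dots,a_d]$, a Gaussian problem with integer data whose optimal total rate is

$$\Big(\text{integer}+\frac23\sum_{\mathbf a\in\mathbb N^d:\,Q(\mathbf a)=0}2^{-(a_1+\dots+a_d+d)}+o(1)\Big)\log\frac1\delta .$$

The upper bound uses deterministic scalar quantizers. The lower bound allows arbitrary fixed-rate vector quantizers and joint decoding, without feedback. It follows that the slope can be transcendental and that its exact value is undecidable. It also follows that no finite-dimensional optimization of log-determinants gives the rate of every such problem to within a constant gap.

The main step is a rigidity lemma. In a certain four-sensor problem, every nearly optimal code behaves like a projection, however nonlinear its encoders are. The error in this description is linear in the number of wasted bits, which is what lets us obtain an exact formula.

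### 1.1. Related Works

Structured codes for distributed computation go back to Körner & Marton (1979). Krithivasan & Pradhan (2009) applied lattices to linear functions of Gaussian sources, and Ordentlich & Erez (2017) developed modulo-based scalar schemes. Wagner (2011) and Maddah-Ali & Tse (2010) proved bounded-gap characterizations for problems with two and three encoders. Our scheme combines modulo quantization with the rank formulation used for repairing codes (Guruswami & Wootters, 2017); see also Con & Tamo (2021). That high-resolution rates can depend on arithmetic is known from interference channels (Etkin & Ordentlich, 2009).

Hanna et al. (2020) proved that designing distributed quantizers for classification is NP-hard. Undecidability is known for network coding (Li, 2023), for representability of matroids (Kühne & Yashfe, 2022; Yashfe, 2025), and for index coding thresholds (arXiv:2612.24918). Uncomputability is known for the capacity of Gaussian networks (arXiv:2612.51166). Our setting is much more restricted than these networks. It has one hop, one scalar per sensor and one scalar target, and the result already holds at block length one.

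The proof borrows several ideas: entropic sumset theory (Tao, 2010; Green et al., 2025), computation with almost additive maps (A'Campo, 2003), and the $3\times3$ coordinatization of Jordan algebras (Jacobson, 1968). Irrational ranks built from geometric weights also occur in work on the Atiyah problem (Austin, 2013; Grabowski, 2014).

## 2. Notation and Problem Statement

Logarithms are in base 2 and $\mathbb N=\{0,1,\dots\}$. A *prediction problem* consists of an integer matrix $A$ with $m$ rows and a vector $\mathbf w\in\mathbb Z^m$, both known to all parties. The *sources* are the coordinates of $\mathbf Z\sim\mathcal N(0,I)$. The feature vector is $\mathbf X=A\mathbf Z$, sensor $v$ observes $X_v$, and the fusion center wants $Y=\mathbf w^\top\mathbf X$.

A code of block length $n$ acts on $n$ independent samples. Sensor $v$ applies an encoder $\mathcal E_v$ to its $n$ readings and sends a message $M_v$ with at most $2^{nR_v}$ possible values. The center computes an estimate $\widehat Y\in\mathbb R^n$ from $M=(M_1,\dots,M_m)$ by an arbitrary rule. The code has *accuracy* $\delta$ if its mean squared error per sample is at most $\delta^2$. Dithering and other shared randomness give no advantage, since their best realization can be fixed.

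Let $R_{\rm sc}(\delta)$ be the least total rate $\sum_vR_v$ at accuracy $\delta$ for scalar quantizers, meaning $n=1$ and integer $R_v$. Let $R_{\rm vq}(\delta)\le R_{\rm sc}(\delta)$ be the infimum over all codes. Write $\ell=\log(1/\delta)$. The problem has *slope* $\rho$ if both $R_{\rm sc}(\delta)/\ell$ and $R_{\rm vq}(\delta)/\ell$ tend to $\rho$ as $\delta\to0$.

## 3. Optimal Quantization for Dependent Features

### 3.1. Quantized Prediction from a Matrix Identity

Suppose that rational $N\times N$ matrices $T_1,\dots,T_m$ satisfy, identically in $\mathbf Z$,

$$\sum_v X_vT_v=Y\,I_N. \tag{1}$$

For $N=1$ this is a choice of equivalent weights, and making many of them zero is feature selection. For larger $N$, low rank takes the place of sparsity.

Factor $T_v=T_v'T_v''$, where $T_v'$ is an integer matrix with $\operatorname{rank}T_v$ columns. Set $B=(\ell/\delta)^{1/N}$ and $\boldsymbol\omega=(1,B,\dots,B^{N-1})^\top/\ell$. Sensor $v$ uses

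$$\mathcal E_v(x)=\operatorname{round}\big(x\,T_v''\boldsymbol\omega\bmod 1\big), \tag{2}$$

where each coordinate is rounded to $\lceil\log(cB)\rceil$ binary digits and $c$ is a large constant. The center forms $\sum_vT_v'M_v$ modulo 1 and unwraps its coordinates in order.

**Theorem 1.** *If (1) holds, then for small $\delta$ the quantizers (2) attain accuracy $\delta$ with*

$$\frac{\sum_v\operatorname{rank}T_v}{N}\,\ell+O(\log\ell)$$

*bits. Their error is at most $\delta/4$ whenever $|Y|\le\ell/4$.*

### 3.2. Prediction Problems from Polynomials

The construction has three parts.

**From idempotents to sensors.** An *idempotent system* consists of noncommuting unknowns $P_1,\dots,P_k$, intended to satisfy $P_i^2=P_i$, and integer affine forms

$$D_f=\beta_f-\sum_{i=1}^kc_{if}P_i,\qquad f=0,1,\dots,q.$$

We regard $D_1=\dots=D_q=0$ as constraints and $D_0$ as a quantity to be measured.

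The associated prediction problem has sources $W_0,\dots,W_q$ and, for each $i$, a $2\times2$ array of sources $Z^i$. Each array is read by two row sensors and two column sensors:

$$Z^i_{11}+Z^i_{12}+\sum_fc_{if}W_f,\qquad Z^i_{21}+Z^i_{22},\qquad Z^i_{11}+Z^i_{21},\qquad Z^i_{12}+Z^i_{22}. \tag{3}$$

Each $W_f$ also has a *direct sensor* that reads $W_f$ alone. The target $Y$ is the sum of all array entries plus $\sum_f\beta_fW_f$. It is an integer combination of the column features and the direct features.

The *$J$-fold problem* consists of $J$ independent copies, with the sum of their targets as its target. The $J$ direct sensors of $W_0$ are replaced by a single sensor that reads the sum of the $J$ copies of $W_0$.

Given idempotent matrices $P_i\in\mathbb Q^{N\times N}$, assign $P_i$ to the row sensors of array $i$, assign $I-P_i$ to its column sensors, and assign $D_f$ to the direct sensor of $W_f$. Doing this in every copy satisfies (1), and

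$$\frac{\sum_v\operatorname{rank}T_v}{N}=2kJ+\frac{\operatorname{rank}D_0}{N}+J\sum_{f\ge1}\frac{\operatorname{rank}D_f}{N}. \tag{4}$$

**From a polynomial to equations.** Let $Q\in\mathbb Z[a_1,\dots,a_d]$, and fix an order of the factors in each monomial. Take noncommuting variables $h_1,\dots,h_d,g,r$, together with the entries of $2\times2$ matrices $V_j,V_j'$ for $j\le d$. Impose

$$V_jV_j'=V_j'V_j=I_2,\qquad r=1-Q(h)\,g,$$

$$V_j\operatorname{diag}(h_l,h_l)V_j'=\begin{cases}\operatorname{diag}(h_j+1,\,0)&l=j,\\ \operatorname{diag}(h_l,h_l)&l\ne j.\end{cases} \tag{5}$$

Informally, the spectrum of $h_j$ is unchanged when a fair coin decides whether to increment it or reset it. This forces a geometric distribution.

By naming intermediate results, rewrite (5) as a finite list of product equations $xx'=x''$ and homogeneous integer linear equations. One variable, written $\mathbf 1$, stands for the unit.

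**From equations to idempotents.** To *declare* a form $F$ idempotent means to add an unknown $P$ and the constraint $P-F=0$, clearing denominators if necessary. Start with unknowns $E_1,E_2,E_3$ and the constraint $E_1+E_2+E_3=1$.

For $ij\in\{12,23,13\}$, an *$ij$-arrow* is a form $\nu=P-E_i$, with $P$ a new unknown, for which $E_i-\nu$, $E_j+\nu$ and $E_j-\nu$ are declared idempotent.

1. For every variable $x$ and every $ij$, let $x^{ij}$ be a sum of two new $ij$-arrows.
2. For variables $x,x'$, consider the four pairs $(\nu,\nu')$ formed by an arrow of $x^{12}$ and an arrow of $x'^{23}$. For each pair take a new 13-arrow $\nu''$ and declare $E_2+\nu+\nu'+\nu''$ idempotent. Let $x*x'$ be the sum of these four arrows $\nu''$.
3. Declare $(E_1+E_2+\mathbf 1^{12})/2$ and $(E_2+E_3+\mathbf 1^{23})/2$ idempotent.
4. Impose $x^{13}=x*\mathbf 1=\mathbf 1*x$ for every variable. Impose $x''^{13}=x*x'$ for every product equation. Impose every linear equation on the forms $x^{13}$.

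Finally put $D_0=r^{13}$. Let $k$ be the number of unknowns, let $\Pi(Q,J)$ be the resulting $J$-fold problem, and define

$$\pi(Q)=\sum_{\mathbf a\in\mathbb N^d:\,Q(\mathbf a)=0}2^{-(a_1+\dots+a_d+d)}.$$

The next theorem determines how many bits these problems need.

**Theorem 2.** *For every integer polynomial $Q$ there is a constant $C\ge1$ such that, for every $J\ge1$, the problem $\Pi(Q,J)$ satisfies*

$$R_{\rm sc}(\delta)\le\Big(2kJ+\tfrac23\pi(Q)+o(1)\Big)\ell, \tag{6}$$

$$R_{\rm vq}(\delta)\ge\Big(2kJ+\min\{1,J/C\}\cdot\tfrac23\pi(Q)\Big)\ell-O(1). \tag{7}$$

*In particular, for $J\ge C$ its slope is exactly $2kJ+\frac23\pi(Q)$. The bound (7) also holds if the sources are uniform on $[0,1)$.*

The term $2kJ$ comes from a cut-set argument, and each root of $Q$ adds a further cost. The copies ensure that spending extra bits on the arrays cannot pay for itself through savings at the shared sensor.

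### 3.3. Consequences

**Corollary 3.** *Some prediction problem has slope equal to an integer plus $\frac16\sum_{j\ge0}2^{-j^2}$. This number is transcendental.*

For that problem no single identity (1) is optimal, since each gives a rational slope.

**Corollary 4.** *For every recursively enumerable set $S\subseteq\mathbb N$ there are integer matrices $A_0,A_1$, a weight vector $\mathbf w$ and an integer $k$ with the following property. For $t\in\mathbb N\setminus S$, the problem $(A_0+tA_1,\mathbf w)$ has slope $2k$. For $t\in S$, it has $\liminf R_{\rm vq}(\delta)/\ell>2k$. Consequently, for some fixed number of sensors:*

*(a) no algorithm decides whether a problem has a given integer slope;*

*(b) no function of $(A,\mathbf w,\delta)$ definable in $(\mathbb R,+,\times,\exp)$ is within $o(\ell)$ of $R_{\rm sc}$ for every problem, and the same holds for $R_{\rm vq}$.*

Part (b) covers any formula obtained by optimizing log-determinants over finitely many real parameters under polynomial constraints.

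We now return to classification. Given a prediction problem, put $\mathbf b=A^\top\mathbf w$ and add a source $Z_0$ with its own sensor. Under two equally likely classes let $(\mathbf Z,Z_0)\sim\mathcal N(\pm(\mathbf b,1),I)$. The features $(A\mathbf Z,Z_0)$ follow a linear discriminant model whose Bayes rule is $\operatorname{sign}(Y+Z_0)$. Let $R_{\rm cl}(\epsilon)$ be the least number of bits with which scalar quantizers and an arbitrary fusion rule come within $\epsilon$ of the Bayes error.

**Corollary 5.** *Let $\rho_+$ and $\rho_-$ be the limiting coefficients of $\ell$ in (6) and (7). For the classification problem built from $\Pi(Q,J)$,*

$$\frac{\rho_-+1}{2}-o(1)\le\frac{R_{\rm cl}(\epsilon)}{\log(1/\epsilon)}\le\frac{\rho_++1}{2}+o(1).$$

So the best constant in a guarantee of the form $O(m\log(1/\epsilon))$ can also be transcendental, and its exact value is undecidable.

## 4. Analysis

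### 4.1. Upper Bounds

**Proof of Theorem 1.** Put $y=Y/\ell$. The matrices $T_v'$ are integral, so (1) gives

$$\sum_vT_v'M_v\equiv(y,By,\dots,B^{N-1}y)^\top+\mathbf e\pmod 1,$$

where $\|\mathbf e\|_\infty\le1/(4B)$ if $c$ is large enough. Assume $B\ge2$ and $|y|\le1/4$.

Let $y_0$ be the representative of coordinate 0 nearest to zero. For $j\ge1$, let $y_j$ be the representative of coordinate $j$ nearest to $By_{j-1}$. By induction $y_j=B^jy+e_j$, because $|Be_{j-1}-e_j|<1/2$.

The estimate $\ell y_{N-1}/B^{N-1}$ therefore has error at most $\ell/(4B^N)=\delta/4$. Clip it to $[-\ell,\ell]$. The Gaussian tail $|Y|>\ell/4$ then contributes $o(\delta^2)$ to the mean squared error. Sensor $v$ sends $\lceil\log(cB)\rceil\operatorname{rank}T_v$ bits. ∎

**Proof of (6).** Fix $s$. Index a basis by $d$-tuples $(\sigma_1,\dots,\sigma_d)$ of binary strings of length $s$, so that the dimension is $N=2^{sd}$. Let $h_j$ be the diagonal matrix that counts the leading ones of $\sigma_j$. Let $g$ be the pseudoinverse of the diagonal matrix $Q(h)$, and let $r=I-Q(h)g$. Then $\operatorname{rank}r/N\to\pi(Q)$ as $s\to\infty$.

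Index the doubled space by an extra bit $\tau$, with the block $\tau=1$ first. Rotating the string $\tau\sigma_j$ cyclically gives a permutation matrix $V_j$. Take $V_j'=V_j^{-1}$, and choose the direction so that $V_j\operatorname{diag}(h_j,h_j)V_j'$ counts the leading ones among the first $s$ bits of $\tau\sigma_j$. This matrix equals $\operatorname{diag}(h_j+1,0)$ except where $\tau\sigma_j$ consists entirely of ones. The other equations in (5) hold exactly.

Give the intermediate variables their exact values. Then all product equations hold, and each linear equation fails by a matrix of rank at most $2^{-s}N$.

Pass to dimension $3N$, with matrix units $e_{ij}$. Set $E_i=I\otimes e_{ii}$, and let the two arrows of $x^{ij}$ be $x\otimes e_{ij}$ and $x^\top\otimes e_{ji}$. In item 2 take $\nu''=\nu\nu'+\nu'\nu$, which equals $xx'\otimes e_{13}$, its transpose, or zero. Block multiplication shows that every declared form is idempotent and that $x*x'=xx'\otimes e_{13}+(xx')^\top\otimes e_{31}$.

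Hence $\operatorname{rank}D_f\le2^{1-s}N$ for $f\ge1$, and $\operatorname{rank}D_0=2\operatorname{rank}r$. Apply Theorem 1 and (4) in dimension $3N$, and then let $s\to\infty$. ∎

### 4.2. From Quantizers to Idempotents

We use the following facts about a finite abelian group $G$. Write $U_K$ for a uniform variable on a set $K$, independent of everything else, and $jK$ for the $j$-fold sumset. For independent variables define

$$\mathrm d(\xi,\zeta)=H(\xi-\zeta)-\tfrac12H(\xi)-\tfrac12H(\zeta).$$

* **(F1)** The function $\mathrm d$ is symmetric, satisfies the triangle inequality, and is at least $\frac12|H(\xi)-H(\zeta)|$ (Tao, 2010).
* **(F2)** For independent variables, $H(\xi+\zeta+\chi)+H(\zeta)\le H(\xi+\zeta)+H(\zeta+\chi)$ (Kaimanovich & Vershik, 1983).
* **(F3)** If $\mathrm d(\xi,\xi)\le\kappa$, there is a nonempty set $\Gamma$ with $|\Gamma-\Gamma|\le2^{O(\kappa+1)}|\Gamma|$ and $\mathrm d(\xi,U_\Gamma)=O(\kappa+1)$, with absolute constants (Green et al., 2025, Proposition 1.2).
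* **(F4)** If $|\Gamma-\Gamma|\le\lambda|\Gamma|$, then $|i\Gamma-j\Gamma|\le\lambda^{i+j}|\Gamma|$ (Plünnecke–Ruzsa; see Tao & Vu, 2006).
* **(F5)** For nonempty $\Gamma$ there is a set $\Phi$ with $G=\Phi+\Gamma-\Gamma$ and $|\Phi|\le|G|/|\Gamma|$. To see this, take a maximal disjoint family of translates of $\Gamma$.

The *defect set* of a map $\varphi:G\to G$ is $\{\varphi(x+y)-\varphi(x)-\varphi(y):x,y\in G\}$.

Given maps $\varphi_1,\dots,\varphi_k$, evaluate a monomial in the $P_i$ by composing them. Evaluate an integer polynomial as the corresponding integer combination of its monomials. A matrix $F$ of such polynomials then defines a map between powers of $G$. Let $\langle F\rangle$ be the logarithm of the size of its image. This quantity will play the role of rank.

In Secs. 4.2 and 4.3, implied constants depend only on the idempotent system unless stated otherwise. They never depend on $n$, $\delta$ or the code.

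**Lemma 6 (rigidity).** *Consider a code of accuracy $\delta\le1/2$ for the one-fold problem of an idempotent system, with Gaussian or uniform sources. Let $R_*$ be the rate of the direct sensor of $W_0$, and let $R'$ be the total rate of the other sensors. Take a prime $p\in[1/(2\delta),1/\delta]$ and put*

$$G=(\mathbb Z/p)^n,\qquad L=n\log p,\qquad \eta=nR'-2kL+C_0n,$$

*where $C_0$ is a sufficiently large constant. Then $\eta\ge n$, and there are maps $\varphi_1,\dots,\varphi_k:G\to G$ with defect sets of size $2^{O(\eta)}$ such that*

$$\langle P_i^2-P_i\rangle=O(\eta),\qquad \langle D_f\rangle=O(\eta)\ \ (f\ge1),\qquad \langle D_0\rangle\le nR_*+O(\eta).$$

**Proof.** *Step 1: discretization.* Write each source block $Z\in\mathbb R^n$, including the $W_f$, as

$$pZ=p\lfloor Z\rfloor+\bar Z+\theta,\qquad \bar Z\in\{0,\dots,p-1\}^n,\quad\theta\in[0,1)^n.$$

Regard $\bar Z$ as an element of $G$. Let $\bar X_v$ and $\bar Y$ be the linear forms defining $X_v$ and $Y$, applied to the barred sources in $G$. Let $\Theta$ collect all the pairs $(\lfloor Z\rfloor,\theta)$.

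Given $\Theta$, the probabilities of the $p$ values of a coordinate $\bar Z(t)$ differ by a factor of at most $\exp(|\lfloor Z(t)\rfloor|+1)$. Hence $H(\bar Z\mid\Theta)\ge L-O(n)$.

Before reduction modulo $p$, the integer vector defining $\bar Y$ is $pY$ minus a function of $\Theta$. It can therefore be estimated from $(M,\Theta)$ with mean squared error at most $p^2\delta^2\le1$ per coordinate. After rounding, the error is an integer vector with bounded average second moment. So $H(\bar Y\mid M,\Theta)=O(n)$.

All these deficits are nonnegative for each value of $\Theta$. We may therefore fix a value at which their sum is $O(n)$. From now on all entropies refer to this conditional law. The barred sources are independent, each message is a function of the barred sources that its sensor reads, and

$$H(\bar Z)\ge L-O(n),\qquad H(\bar Y\mid M)=O(n),\qquad H(M_v\mid\bar X_v)=O(n). \tag{8}$$

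The last bound holds because $\bar X_v$ has at most $2^{O(n)}$ possible integer lifts.

*Step 2: the cuts are nearly tight.* Let $\bar Z$ be an array entry, read by row sensor $v$ and column sensor $v'$. Let $\mathcal O$ denote all the other sources. Given $\mathcal O$, the other messages are constant and $\bar Y$ is a translate of $\bar Z$. By (8),

$$H(\bar Z\mid M_v,M_{v'},\mathcal O)=O(n),\qquad nR_v+nR_{v'}\ge H(M_v,M_{v'}\mid\mathcal O)\ge L-O(n). \tag{9}$$

The four sensors of an array split into two such pairs, in either of two ways. Each array thus uses at least $2L-O(n)$ bits, and $\eta\ge n$ for large $C_0$. By the definition of $\eta$, each pair uses at most $L+O(\eta)$ bits, and the direct sensors with $f\ge1$ use $O(\eta)$ bits.

Fix one array for Steps 3–5. For some $\alpha$, both of its row sensors use $\alpha\pm O(\eta)$ bits and both of its column sensors use $L-\alpha\pm O(\eta)$ bits. Call a set *small* if its size is $2^{O(\eta)}$.

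*Step 3: quantization cells resemble cosets.* Let $v,v'$ now be the two row sensors, and let $\mathcal O$ denote all sources except $\bar Z_{11}$ and $\bar Z_{21}$. The only other sensor that reads either of these is the first column sensor. Hence

$$H(\bar Z_{11}+\bar Z_{21}\mid M_v,M_{v'},\mathcal O)\le L-\alpha+O(\eta). \tag{10}$$

Under this conditioning the two entries are independent. Let $\xi$ and $\xi'$ be their conditional laws. The random law $\xi$ depends only on sources read by $v$, and $\xi'$ depends only on sources read by $v'$. These sets of sources are disjoint, so the two random laws are themselves independent.

By (8) and the row rates, $\mathbf EH(\xi)$ and $\mathbf EH(\xi')$ are at least $L-\alpha-O(\eta)$. By (10), both equal $L-\alpha\pm O(\eta)$ and $\mathbf E\,\mathrm d(\xi,-\xi')=O(\eta)$.

Choose a realization $\xi_0$ of $-\xi'$ with $\mathbf E\,\mathrm d(\xi,\xi_0)=O(\eta)$. Then $\mathrm d(\xi_0,\xi_0)=O(\eta)$ by (F1). Take $\Gamma$ from (F3) and set $K=\Gamma-\Gamma$. This set is symmetric and contains zero. By (F4), we have $\mathrm d(U_K,U_\Gamma)=O(\eta)$ and $|jK|\le2^{O(\eta)}|K|$ for each fixed $j$.

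By (F1) and the symmetry of $K$, both $\mathbf E\,\mathrm d(\xi,U_K)$ and $\mathbf E\,\mathrm d(\xi',U_K)$ are $O(\eta)$. It follows that $\log|K|=L-\alpha\pm O(\eta)$ and that, for either row sensor $v$,

$$H(\bar X_v+U_K\mid M_v,\mathcal O)\le\log|K|+O(\eta).$$

Removing $\mathcal O$ from the conditioning costs at most

$$I(\bar X_v;\mathcal O\mid M_v)\le I(\bar X_v;\mathcal O)+H(M_v\mid\bar X_v)=O(n),$$

by (8). The same argument applies to the columns, using $\bar Z_{11}$ and $\bar Z_{12}$. It gives a set $K'$ with the same properties and $\log|K'|=\alpha\pm O(\eta)$. Writing $K_v=K$ for rows and $K_v=K'$ for columns, we have shown

$$H(\bar X_v+U_{K_v}\mid M_v)\le\log|K_v|+O(\eta). \tag{11}$$

*Step 4: $K$ and $K'$ are nearly complementary.* Fix $j$, and let $U$ be an independent uniform variable on $jK\cap jK'$. Take $\bar Z,v,v',\mathcal O$ as in (9). By (F2) and (11),

$$\begin{aligned}H(\bar Z+U\mid M_v,\mathcal O)&\le H(\bar Z+U_K\mid M_v,\mathcal O)+H(U+U_K)-\log|K|\\&\le L-\alpha+O(\eta).\end{aligned}$$

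Since $H(\bar Z+U)\ge L-O(n)$, we get $I(M_v;\bar Z+U\mid\mathcal O)\ge\alpha-O(\eta)$. Therefore $H(M_v\mid\bar Z+U,\mathcal O)=O(\eta)$. The same holds for $M_{v'}$, so (9) gives $H(\bar Z\mid\bar Z+U)=O(\eta)$. On the other hand,

$$H(\bar Z\mid\bar Z+U)=H(\bar Z)+H(U)-H(\bar Z+U)\ge H(U)-O(n).$$

Thus $jK\cap jK'$ is small for every fixed $j$. Two points of $jK'\cap(x+jK)$ differ by an element of $2jK\cap2jK'$. Hence

$$jK'\cap(\Phi+jK)\ \text{ is small whenever }\Phi\text{ is small.} \tag{12}$$

Moreover $|K+K'|\ge|K||K'|/|2K\cap2K'|\ge2^{L-O(\eta)}$. By (F5), $G=\Phi+2K+2K'$ for a small set $\Phi$.

*Step 5: the projection.* For each $x\in G$ choose a decomposition

$$x=\varphi(x)+\psi(x),\qquad\varphi(x)\in2K',\quad\psi(x)\in\Phi+2K.$$

The defect set of $\varphi$, which is the negative of that of $\psi$, lies in $6K'\cap(\Phi+\Phi-\Phi+6K)$. Also

$$\varphi(K)\subseteq2K'\cap(-\Phi+3K),\qquad\psi(2K')\subseteq4K'\cap(\Phi+2K).$$

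All three sets are small by (12). In particular $\varphi-\varphi\circ\varphi=\psi\circ\varphi$ has small image.

For a row sensor, (11) says that $I(\bar X_v;\bar X_v+U_K\mid M_v)=O(\eta)$. Given $\bar X_v+U_K$, the value $\varphi(\bar X_v)$ ranges over a small set, because $\varphi(K)$ and the defect set are small. The same reasoning applies to the columns with $\psi$. So

$$H(\varphi(\bar X_v)\mid M_v)=O(\eta)\ \text{ for rows},\qquad H(\psi(\bar X_v)\mid M_v)=O(\eta)\ \text{ for columns}. \tag{13}$$

Let $\varphi_i,\psi_i$ be the maps obtained from array $i$.

*Step 6: the forms $D_f$.* Add the variables in (13) over all array sensors. Up to an element of a small set, the result is the sum of all barred array entries plus $\sum_{i,f}c_{if}\varphi_i(\bar W_f)$. Subtracting it from $\bar Y$ and using (8) gives

$$H\Big(\sum_fD_f(\bar W_f)\,\Big|\,M\Big)=O(\eta). \tag{14}$$

Let $M_{\rm arr}$ denote the array messages and $\bar W=(\bar W_0,\dots,\bar W_q)$. In the notation of (9), with $v$ either member of the pair,

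$$H(M_v\mid M_{v'},\mathcal O)\ge L-O(n)-nR_{v'}\ge nR_v-O(\eta).$$

The pair $(M_{v'},\mathcal O)$ determines $\bar W$ and all array messages other than $M_v$. The chain rule now gives $H(M_{\rm arr}\mid\bar W)\ge\sum_vnR_v-O(\eta)$, with the sum over array sensors. Hence $I(\bar W;M_{\rm arr})=O(\eta)$.

Let $R_{(f)}$ be the rate of the direct sensor of $W_f$, and let $\bar W_{-f}$ omit coordinate $f$. By (14),

$$H(D_f(\bar W_f))\le I(\bar W_f;M\mid\bar W_{-f})+O(\eta)\le nR_{(f)}+O(\eta).$$

Together with (8), this shows that some fiber $\Gamma$ of the map $D_f$ has $\log|\Gamma|\ge L-nR_{(f)}-O(\eta)$. Write $G=\Phi'+\Gamma-\Gamma$ using (F5). The map $D_f$ has a small defect set and is constant on $\Gamma$. Its image therefore lies in $D_f(\Phi')$ plus a small set, so $\langle D_f\rangle\le nR_{(f)}+O(\eta)$. For $f\ge1$, Step 2 bounds $nR_{(f)}$ by $O(\eta)$. ∎

### 4.3. From Idempotents to Roots

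**Lemma 7.** *For the idempotent system built from $Q$ and all sufficiently large $p$, the maps of Lemma 6 satisfy*

$$\langle D_0\rangle\ge\tfrac23\pi(Q)L-O(\eta).$$

**Proof.** Let $\mathcal A$ be the $\mathbb Q$-algebra with generators $P_i$ and relations $P_i^2=P_i$ and $D_1=\dots=D_q=0$.

*Step 1: approximate rank rules.* Let $\|F\|$ be one plus the sum of the absolute values of all coefficients of $F$. Matrices of integer polynomials obey the following rules.

* **(R1)** We have $\langle1\rangle=L$, $\langle F+F'\rangle\le\langle F\rangle+\langle F'\rangle$, and $\langle\operatorname{diag}(F,F')\rangle=\langle F\rangle+\langle F'\rangle$. For an integer $c$ we have $\langle cF\rangle\le\langle F\rangle$, with equality if $p\nmid c$.
* **(R2)** We have $\langle FF'\rangle\le\min\{\langle F\rangle,\langle F'\rangle\}+O(\|F'\|\eta)$. The constant may depend on the dimensions and degree of $F$, but not on its coefficients.
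* **(R3)** If a fixed matrix $F$ vanishes in $\mathcal A$, then $\langle F\rangle=O_F(\eta)$ for large $p$.

Rule (R1) is immediate.

For (R2), suppose that $\varphi$ and $\varphi'$ have defect sets $\Delta$ and $\Delta'$. Then the defect set of $\varphi\circ\varphi'$ lies in $\varphi(\Delta')+\Delta+\Delta$. So every monomial of bounded degree has a small defect set. Distributing such a monomial over a signed sum of at most $\|F'\|$ terms produces an error in a set of size $2^{O(\|F'\|\eta)}$. Multiplying that set by a coefficient of $F$ does not enlarge it. Hence the map of $FF'$ differs from the composition of the maps of $F$ and $F'$ by a map with image size $2^{O(\|F'\|\eta)}$. The image of the composition is no larger than that of either factor.

For (R3), some nonzero integer multiple of each entry of $F$ lies in the ideal generated over $\mathbb Z$ by the relations. Apply (R1), (R2) and Lemma 6.

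*Step 2: two solutions of (5) inside $\mathcal A$.* Since $E_1+E_2=1-E_3$ is idempotent, $E_1E_2+E_2E_1=0$. Multiplying by $E_1$ on each side in turn shows that $E_1E_2=E_2E_1=0$. By symmetry, the $E_i$ are mutually orthogonal. Write $[F]_{ij}=E_iFE_j$.

An $ij$-arrow satisfies $E_i\nu+\nu E_i=\nu=E_j\nu+\nu E_j$, so only its blocks $ij$ and $ji$ can be nonzero. Comparing the 13 and 31 blocks of $E_2+\nu+\nu'+\nu''$ with those of its square, and summing over the four pairs, gives

$$[x*x']_{13}=[x^{12}]_{12}[x'^{23}]_{23},\qquad [x*x']_{31}=[x'^{23}]_{32}[x^{12}]_{21}. \tag{15}$$

Let $u_{12},u_{21}$ be the blocks of $\mathbf 1^{12}$, and let $u_{23},u_{32}$ be those of $\mathbf 1^{23}$. Item 3 of the construction gives $(\mathbf 1^{12})^2=E_1+E_2$ and $(\mathbf 1^{23})^2=E_2+E_3$. Thus $u_{ij}u_{ji}=E_i$. Define elements of $E_1\mathcal AE_1$ by

$$\hat x=[x^{13}]_{13}\,u_{32}u_{21},\qquad\check x=u_{12}u_{23}\,[x^{13}]_{31}.$$

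From $x^{13}=x*\mathbf 1=\mathbf 1*x$ and (15),

$$[x^{12}]_{12}=[x^{13}]_{13}u_{32},\qquad[x^{23}]_{23}=u_{21}[x^{13}]_{13}.$$

It follows that $\hat{\mathbf 1}=E_1$, and that $\hat x\hat x'=\hat x''$ for each product equation. The linear equations are also preserved. So the hatted variables solve (5) with unit $E_1$. The same calculation shows that the checked variables solve (5) with the order of multiplication reversed.

We also have $E_2=u_{21}E_1u_{12}$, $E_3=u_{32}E_2u_{23}$, and

$$\operatorname{diag}(\hat r,\check r)=\begin{pmatrix}E_1\\u_{12}u_{23}\end{pmatrix}D_0\begin{pmatrix}u_{32}u_{21}&E_1\end{pmatrix}.$$

Every element here is represented by a fixed integer polynomial. The rank rules therefore give

$$L\le3\langle E_1\rangle+O(\eta),\qquad\langle\hat r\rangle+\langle\check r\rangle\le\langle D_0\rangle+O(\eta). \tag{16}$$

*Step 3: the geometric distribution.* Let $F$ be any integer polynomial in the noncommuting variables $h_1,\dots,h_d$, of degree at most $\deg Q$. Let $\hat F$ be obtained by substituting $\hat h_l$ for $h_l$ and $E_1$ for the unit. Fix $j$. Let $F^+$ and $F^0$ be obtained from $F$ by replacing $h_j$ with $h_j+1$ and with $0$, respectively. By (5), in $\mathcal A$,

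$$\operatorname{diag}(\hat F,\hat F)=\hat V_j'\operatorname{diag}\big(\widehat{F^+},\widehat{F^0}\big)\hat V_j .$$

The difference of the two sides is linear in $F$. It is thus an integer combination of finitely many fixed matrices that vanish in $\mathcal A$. By (R1) and (R3), its value of $\langle\cdot\rangle$ is $O(\eta)$, uniformly in $F$. Using (R2),

$$\langle\hat F\rangle\le\tfrac12\big\langle\widehat{F^+}\big\rangle+\tfrac12\big\langle\widehat{F^0}\big\rangle+O(\|F\|\eta).$$

Iterate on the first term. After $a$ shifts, the polynomial has norm at most $(1+a)^{\deg Q}\|F\|$ and carries weight $2^{-a}$. The errors are therefore summable, and the remaining term is at most $2^{-a}L\to0$. We obtain

$$\langle\hat F\rangle\le\sum_{a\ge0}2^{-a-1}\big\langle\widehat{F|_{h_j=a}}\big\rangle+O(\|F\|\eta).$$

Apply this for $j=1,\dots,d$ in turn, starting from $Q$. The errors are again summable, and (R1) yields

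$$\langle\hat Q\rangle\le\sum_{\mathbf a\in\mathbb N^d}2^{-(a_1+\dots+a_d+d)}\langle Q(\mathbf a)E_1\rangle+O(\eta)\le(1-\pi(Q))\langle E_1\rangle+O(\eta).$$

Since $E_1=\hat r+\hat Q\hat g$ in $\mathcal A$, we conclude that

$$\langle\hat r\rangle\ge\pi(Q)\langle E_1\rangle-O(\eta).$$

The argument for $\check r$ is identical, with the monomials reversed and the $2\times2$ identities transposed. Combining the two bounds with (16) proves the lemma. ∎

### 4.4. Proofs of the Main Statements

**Proof of (7).** Take a code for $\Pi(Q,J)$, with $\delta$ small. Let $R_*$ be the rate of the shared sensor, and let $R'_j$ be the total rate of the other sensors in copy $j$.

Fix all sources outside copy $j$ at values for which the mean squared error is at most $\delta^2$. This gives a code for the one-fold problem, because the shared sensor now reads a known translate of that copy's $W_0$. Put $\gamma_j=R'_j-2k\log p+C_0$. By Lemmas 6 and 7, there is $C\ge1$, independent of $J$, such that

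$$\gamma_j\ge0,\qquad R_*+C\gamma_j\ge\tfrac23\pi(Q)\log p.$$

Let $\gamma=\min_j\gamma_j$ and $\lambda=\min\{1,J/C\}$. Then

$$R_*+\sum_j\gamma_j\ge R_*+J\gamma\ge\lambda(R_*+C\gamma)\ge\lambda\cdot\tfrac23\pi(Q)\log p.$$

Since $\log p\ge\ell-1$, this proves (7) and completes Theorem 2. ∎

**Proof of Corollary 3.** Take $Q=a_2-a_1^2+a_1$ and $J\ge C$. The roots are $(j,j^2-j)$ for $j\ge0$, so $\pi(Q)=\frac14\sum_{j\ge0}2^{-j^2}$. The number $\sum_{j\ge0}z^{j^2}$ is transcendental for every algebraic $z$ with $0<|z|<1$ (Duverney et al., 1996; Bertrand, 1997). ∎

**Proof of Corollary 4.** By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993), there is an integer polynomial $Q$ such that $t\in S$ exactly when $Q(t,\mathbf a)=0$ for some $\mathbf a\in\mathbb N^d$.

Build the one-fold problem for $Q(t,\cdot)$. When rewriting (5), introduce $t$ only through a new variable $x$ and the equation $x=t\mathbf 1$. Then $k$, $m$ and $\mathbf w$ do not depend on $t$, and $A$ is affine in $t$. Since $\pi(Q(t,\cdot))>0$ exactly when $t\in S$, Theorem 2 gives the dichotomy.

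For (a), take $S$ undecidable. For (b), take $S$ to be the even numbers. For a definable formula, the set of real $t$ at which its ratio to $\ell$ tends to $2k$ is definable. Every subset of $\mathbb R$ definable in $(\mathbb R,+,\times,\exp)$ is a finite union of points and intervals (Wilkie, 1996). Such a set cannot contain every odd natural number and no even one. ∎

**Proof of Corollary 5.** The excess error equals $\mathbf E\big[|\tanh(Y+Z_0)|\,\mathbb 1_{\mathcal B}\big]$, where $\mathcal B$ is the event that the decision differs from the Bayes rule.

For the upper bound, use the quantizers from the proof of (6), and quantize $Z_0$ on $[-\ell,\ell]$ with step $\delta$. Decide by the sign of the estimated sum. Outside an event of probability $o(\delta^2)$, the event $\mathcal B$ requires $|Y+Z_0|\le2\delta$. This variable has bounded density, so the excess error is $O(\delta^2)$. Take $\delta$ to be a small multiple of $\sqrt\epsilon$.

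For the lower bound, let $\Lambda=\|\mathbf b\|_1+1$. The source density is bounded below on compact sets. Thus $\mathbf E[|Y+Z_0|\mathbb 1_{\mathcal B}]=O(\epsilon)$ also holds when $\mathbf Z$ is uniform on the unit cube and $Z_0$ is uniform on $[-\Lambda,\Lambda]$.

Given the messages of the original sensors, let $\widehat Y+\Lambda$ be the length of the set of $z_0\in[-\Lambda,\Lambda]$ that are classified as positive. For the Bayes rule this length is $Y+\Lambda$. The two rules therefore disagree on a set of length at least $|\widehat Y-Y|$. The integral of $|Y+z_0|$ over that set is at least $(\widehat Y-Y)^2/4$. Hence $\mathbf E(\widehat Y-Y)^2=O(\epsilon)$. By (7) for uniform sources, the original sensors need $\frac12\rho_-\log(1/\epsilon)-O(1)$ bits.

Now repeat the argument with one array entry ranging over $[-\Lambda,\Lambda]$ and with $Z_0$ uniform on $[0,1]$. Fixing the remaining sources at suitable values gives an estimate of $Z_0$, computed from its own message, with mean squared error $O(\epsilon)$. That message needs a further $\frac12\log(1/\epsilon)-O(1)$ bits. ∎

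## 5. Conclusion

We determined the optimal first-order bit rate for a family of Gaussian linear prediction problems with linearly dependent features. The rate records the roots of an arbitrary integer polynomial, so it can be transcendental and its exact value is undecidable. Scalar quantizers attain it, and on this family vector quantization gains nothing at first order.

The construction uses many sensors and a singular covariance. It does not show that the slope is hard to approximate, since $\pi(Q)$ is a computable real number. Whether the slope of every problem can be approximated by an algorithm, how few sensors suffice for an irrational slope, and whether feedback changes the answer remain open.
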